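\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\AS}{\mathit{AS}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\oA}{\overline{A}}
\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\htm}[1]{\langle #1\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Rules}{\mathit{Rules}}
\newcommand{\Facts}{\mathit{Facts}}
\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\coNPPP}{\mathrm{coNP}^{\mathrm{PP}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{The Limits of Forgetting and Simplification\\
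under Modular Rewriting of the Context\\ in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Answer Set Programming (ASP), atoms cannot always be removed from a program so
that its answer sets are preserved under all later additions of rules. Existing
notions fix in advance what happens to the added rules: strongly persistent
forgetting leaves them unchanged, and strong simplification projects them. We
determine what can be removed from a propositional program when each added rule may
be rewritten in an arbitrary way, into an extended program of any size over the
remaining atoms. We give a necessary and sufficient condition for every language of
context rules. For the language of all rules over an alphabet, it consists of a
functional dependency and a bound on the number of minimal transversals of
hypergraphs formed by relativized SE-models. We then allow new atoms, while requiring
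that every projected answer set be represented exactly once. Atoms local to one
rewritten rule never help, and forgetting $k\geq1$ atoms while keeping $n\geq 4k+2$
takes $\Theta(n2^k)$ shared atoms in the worst case. Finally, deciding whether
removal without new atoms is possible is $\coNPPP$-complete for contexts of arbitrary
rules and for contexts of facts, and coNEXP-complete for the separated contexts of
strong simplification. The first upper bound rests on short descriptions for the
minimal transversals of a hypergraph that has few of them.
\end{abstract}

\section{Introduction}

A knowledge base usually speaks about more things than its users care about. Two
long-standing lines of work in AI address this, forgetting \citep{LR94} and
abstraction \citep{GW92}. Both replace a theory by one over a smaller vocabulary. The
replacement is most useful if it can be kept when new knowledge arrives, so that one
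never has to return to the original theory.

In Answer Set Programming (ASP) this requirement is hard to meet, because a new rule
can create answer sets as well as destroy them (see the survey by \citealp{GKL23}).
Let $P$ be a program, $A$ the atoms to remove and $\oA$ the remaining ones.
\emph{Strong persistence} \citep{KA14} asks for a program $Q$ over $\oA$ with
\begin{equation}\label{eq:sp}
\AS(P\cup R)_{|\oA}=\AS(Q\cup R)
\end{equation}
for all context programs $R$ over $\oA$, where the left side consists of the answer
sets of $P\cup R$ with the atoms of $A$ deleted. Such a $Q$ need not exist
\citep{GKL16}. The responses to this impossibility have been to weaken the equality
\citep{GKLW17}, to admit only facts as contexts \citep{GJKLW19}, or to extend the
language of $Q$ \citep{ACFPPV19}.

\citet{SW23} let the context change too. Their \emph{strong simplifications} satisfy
\begin{equation}\label{eq:ss}
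\AS(P\cup R)_{|\oA}=\AS(Q\cup R_{|\oA}),
\end{equation}
where $R$ may mention $A$, and $R_{|\oA}$ results from treating these atoms as true.
\citet{SW24} restrict $R$ to an alphabet $B$, and obtain one notion that covers
strong persistence, relativized strong equivalence and faithful abstraction. Related
notions merge atoms instead of deleting them \citep{SKGL24,SLS26}.

Each of these notions prescribes one way of rewriting the context. When a
simplification fails to exist, we therefore do not know whether the atoms are needed
or whether the rewriting was a poor choice. For instance, \eqref{eq:ss} turns the
constraint $\bot\la a$, for $a\in A$, into a contradiction. So an atom that contexts
may mention can be removed only if it is in every answer set, even when it is a mere
abbreviation for other atoms.

In this paper we ask which atoms can be removed under \emph{some} rewriting. We look
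for a program $Q$ and a map $\tau$ from rules to programs, all over $\oA$, such that
\begin{equation}\label{eq:mod}
\AS(P\cup R)_{|\oA}=\AS\Bigl(Q\cup\bigcup_{r\in R}\tau(r)\Bigr)
\end{equation}
for all sets $R$ of rules from a given language $\Lg$. We call $(Q,\tau)$ a
\emph{modular simplification}. The map $\tau$ may depend on $P$ and need not respect
the syntax of $r$ in any way. The programs $Q$ and $\tau(r)$ may have any size and
may use disjunction and double negation. Table~\ref{tab:spectrum} shows how the
earlier notions arise.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|l|}
\hline
removed & context rules $\Lg$ & $\tau(r)$ & notion\\
\hline\hline
$\emptyset$ & all over $B$ & $\{r\}$ & relativized strong equivalence \citep{W04}\\
$A$ & none & -- & faithful abstraction \citep{SE18}\\
$A$ & facts over $\oA$ & $\{r\}$ & uniform persistence \citep{GJKLW19}\\
$A$ & all over $\oA$ & $\{r\}$ & strong persistence \citep{KA14}\\
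$A$ & separated over $B$ & $\{r\}_{|\oA}$ & relativized simplification \citep{SW24}\\
\hline
$A$ & arbitrary & arbitrary & modular simplification (Definition~\ref{def:mod})\\
\hline
\end{tabular}
\caption{Notions obtained from equation~\eqref{eq:mod}.}
\label{tab:spectrum}
\end{table}

We prove the following, for propositional programs.
(i) We characterize the existence of a modular simplification for every language
$\Lg$ (Theorem~\ref{thm:general}). When $\Lg$ contains all rules over $B$, the
criterion counts minimal transversals of hypergraphs built from the relativized
SE-models of $P$ (Theorem~\ref{thm:rules}). The standard counterexample to strong
persistence becomes simplifiable, but other programs do not.
(ii) We show that the remaining impossibility is robust, as long as each projected
answer set must be represented exactly once. Auxiliary atoms local to $Q$ or to one
$\tau(r)$ do not help (Proposition~\ref{prop:local}). With shared auxiliary atoms,
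forgetting $k\geq1$ atoms and keeping $n\geq4k+2$ takes $\Theta(n2^k)$ shared atoms
in the worst case. The lower bound holds for a program of linear size and Horn
contexts (Theorem~\ref{thm:worst}).
(iii) We show that modular simplifiability is $\coNPPP$-complete for arbitrary rules
and for facts, and coNEXP-complete for separated rules (Theorems~\ref{thm:pp}
and~\ref{thm:nexp}). The hypergraphs in (i) have exponential size, so the first upper
bound needs a way to count transversals that are too large to write down.
Theorem~\ref{thm:names} provides it.

\section{Background}

\paragraph{Answer Set Programming}
We work with a finite universe $\U$ of atoms, and write $\oA$ for $\U\setminus A$. An
\emph{(extended) rule} $r$ has the form
\[
H(r)\la B^+(r),\ \naf B^-(r),\ \naf\naf B^{--}(r),
\]
with four finite sets of atoms. The head $H(r)$ is read as a disjunction, and as
$\bot$ if it is empty. A rule is \emph{disjunctive} if $B^{--}(r)=\emptyset$, and
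\emph{definite Horn} if it has one head atom and no negation. A \emph{fact} is a rule
$a\la$, which we identify with $a$. A \emph{program} is a finite set of rules.

A set $Y$ of atoms is a \emph{model} of $P$, written $Y\models P$, if it satisfies
all rules of $P$ classically. The \emph{reduct} $P^Y$ consists of the rules
$H(r)\la B^+(r)$ for those $r\in P$ with $B^-(r)\cap Y=\emptyset$ and
$B^{--}(r)\subseteq Y$. A pair $\htm{X,Y}$ with $X\subseteq Y$ is an
\emph{SE-interpretation}. It is an \emph{SE-model} of $P$ if $Y\models P$ and
$X\models P^Y$. A model $Y$ is an \emph{answer set} if no $X\subsetneq Y$ satisfies
$P^Y$. We write $\AS(P)$ for the set of answer sets, and $\AS(P)_{|\oA}$ for
$\{Y\cap\oA\mid Y\in\AS(P)\}$. The SE-models of a union of programs are their common
SE-models. We often specify programs through their SE-models.

\begin{lemma}[\citealp{CF07}]\label{lem:real}
Let $\mathcal S$ be a set of SE-interpretations over a finite set $W$ such that
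$\htm{X,Y}\in\mathcal S$ implies $\htm{Y,Y}\in\mathcal S$. Then some program over $W$
has exactly $\mathcal S$ as its SE-models over $W$.
\end{lemma}

Indeed, $\bot\la Y,\naf(W\setminus Y)$ excludes exactly the pairs $\htm{\cdot,Y}$.
For $X\subsetneq Y$, the rule $Y\setminus X\la X,\naf(W\setminus Y),\naf\naf Y$
excludes exactly $\htm{X,Y}$.

\paragraph{Relativized Equivalence}
Let $B$ be a set of atoms. The \emph{profile} of a model $M$ of $P$ with respect to
$B$ is
\[
V(M)=\{X\cap B\mid X\subsetneq M,\ X\models P^M\}.
\]
The model $M$ is \emph{$B$-relevant} if $M\cap B\notin V(M)$. Its profile then
consists of proper subsets of $M\cap B$. The $B$-SE-models of \citet{W04} are the
pairs $\htm{M,M}$ and $\htm{X,M}$ where $M$ is $B$-relevant and $X\in V(M)$. Their
role is expressed by the following standard fact.

\begin{lemma}\label{lem:context}
Let $R$ be a program over $B$, and let $C=M\cap B$. Then $M\in\AS(P\cup R)$ iff $M$
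is a $B$-relevant model of $P$, $C\models R$, and no member of $V(M)$ satisfies
$R^C$.
\end{lemma}
\begin{proof}
We have $M\models R$ iff $C\models R$, and $X\models R^M$ iff $X\cap B\models R^C$.
So $M$ is an answer set iff $M\models P$, $C\models R$, and no member of $V(M)$
satisfies $R^C$. Since $C\models R$ implies $C\models R^C$, these conditions imply
$C\notin V(M)$.
\end{proof}

\paragraph{Forgetting}
A \emph{hypergraph} $\Hy$ is a family of subsets, called edges, of a finite set of
vertices. A \emph{transversal} is a set of vertices that meets every edge, and
$\Tr(\Hy)$ is the family of $\subseteq$-minimal transversals. It is empty if $\Hy$
has an empty edge. Given $P$, sets $A,B\subseteq\U$ and $Y\subseteq\oA$, let
\[
\Hy_Y=\{V(M)\mid M\text{ is a $B$-relevant model of $P$ and }M\cap\oA=Y\}.
\]
The vertices of $\Hy_Y$ are the subsets of $B$. For $B=\oA$, criterion $\Omega$ of
\citet{GKL16} says that some $\Hy_Y$ is non-empty and has no least edge. It holds
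exactly when no program $Q$ achieves \eqref{eq:sp}.

\paragraph{Abstraction and Simplification}
The projection $R_{|\oA}$ drops the rules that have an atom of $A$ in $H(r)$ or
$B^-(r)$, and deletes the atoms of $A$ from the other rules. A rule is
\emph{separated} if its atoms are all in $A$ or all in $\oA$. A program $Q$ over $\oA$
is an \emph{$A$-simplification of $P$ relative to $B$} if \eqref{eq:ss} holds for all
sets $R$ of separated rules over $B$ \citep{SW24}. It is a \emph{faithful abstraction}
if \eqref{eq:ss} holds for $R=\emptyset$ \citep{SE18}.

\section{Modular Simplifications}

A \emph{context language} is a set $\Lg$ of rules over $\U$, and a \emph{context} is
a subset of $\Lg$. For $B\subseteq\U$, we write $\Rules(B)$, $\Sep(B)$ and
$\Facts(B)$ for the languages of all rules, all separated rules and all facts over
$B$.

\begin{defn}\label{def:mod}
Let $P$ be a program over $\U$ and $A\subseteq\U$. A \emph{modular $A$-simplification
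of $P$ for $\Lg$} consists of a program $Q$ over $\oA$ and a program $\tau(r)$ over
$\oA$ for each $r\in\Lg$, such that \eqref{eq:mod} holds for all $R\subseteq\Lg$. If
one exists, $P$ is \emph{modularly $A$-simplifiable for $\Lg$}. We write $\tau(R)$
for $\bigcup_{r\in R}\tau(r)$.
\end{defn}

Some form of modularity is needed for the question to be non-trivial. By
Lemma~\ref{lem:real} every program has a faithful abstraction, so one could otherwise
take $Q=\emptyset$ and map $R$ to a faithful abstraction of $P\cup R$. On the other
hand, nothing is gained by rewriting whole modules. Suppose that a map $\rho$ on
contexts satisfies
\[
\AS(P\cup R_1\cup\dots\cup R_j)_{|\oA}=\AS(Q\cup\rho(R_1)\cup\dots\cup\rho(R_j))
\]
for all $j\geq0$ and all contexts $R_1,\dots,R_j$. Then $\tau(r)=\rho(\{r\})$
satisfies \eqref{eq:mod}. Thus Definition~\ref{def:mod} covers every scheme that
rewrites successive additions independently of each other.

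\begin{exmp}\label{ex:main}
Let $A=\{p,q\}$ and $\oA=\{a,b\}$, and let $P_1$ consist of
\[
a\la p.\qquad b\la q.\qquad p\la\naf q.\qquad q\la\naf p.
\]
Strong persistence cannot be achieved for this instance \citep{GKL16}. Let $R$ be
over $\oA$. By Lemma~\ref{lem:context}, each of $\{a\}$ and $\{b\}$ is in
$\AS(P_1\cup R)_{|\oA}$ iff it is a model of $R$, and $\emptyset$ never is. The set
$\{a,b\}$ is in it iff it is a model of $R$ and at least one of $\{a\},\{b\}$
violates $R^{\{a,b\}}$.

Take $Q=\{a\vee b\la\}$. Put $\tau(r)=\{r\}$ if both $\{a\}$ and $\{b\}$ satisfy
$\{r\}^{\{a,b\}}$, and otherwise
\[
\tau(r)=\{\,r.\quad a\la\naf\naf a.\quad b\la\naf\naf b.\,\}.
\]
The answer sets of $Q\cup\tau(R)$ are described by the same conditions. So $(Q,\tau)$
is a modular $A$-simplification of $P_1$ for $\Rules(\oA)$.
\end{exmp}

\subsection{Characterizing modular simplifiability}

We look at one candidate answer set at a time, and at the contexts that produce it.

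\begin{defn}
A context $R$ \emph{accepts} $Y\subseteq\oA$ if $Y\in\AS(P\cup R)_{|\oA}$, and
\emph{rejects} $Y$ otherwise. The set $Y$ is \emph{attainable} if some context
accepts it. In that case $G_Y$ is the union of all contexts that accept $Y$, and an
\emph{obstruction} of $Y$ is a $\subseteq$-maximal subset of $G_Y$ that rejects $Y$.
\end{defn}

\begin{thm}\label{thm:general}
For every context language $\Lg$, the program $P$ is modularly $A$-simplifiable for
$\Lg$ iff every attainable $Y$ satisfies the following.
\begin{itemize}
\item[$\Gamma_1$:] If $R$ accepts $Y$ and $R\subseteq R'\subseteq G_Y$, then $R'$
accepts $Y$.
\item[$\Gamma_2$:] $Y$ has fewer than $2^{|Y|}$ obstructions.
\end{itemize}
\end{thm}
\begin{proof}
Let $(Q,\tau)$ be a modular simplification and let $Y$ be attainable. Then
$Y\models Q$, and $Y\models\tau(r)$ for all $r\in G_Y$. For each $X\subsetneq Y$ with
$X\models Q^Y$, put $D_X=\{r\in G_Y\mid X\models\tau(r)^Y\}$. A subset of $G_Y$
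rejects $Y$ iff it is contained in some $D_X$. This gives $\Gamma_1$. It also shows
that every obstruction is one of the sets $D_X$, which gives $\Gamma_2$.

Conversely, for each attainable $Y$ use $\Gamma_2$ to assign distinct sets
$X_D\subsetneq Y$ to the obstructions $D$ of $Y$. Define the programs by
Lemma~\ref{lem:real}, with $Y$ ranging over the attainable sets and $D$ over the
obstructions of $Y$. The SE-models of $Q$ are all pairs $\htm{Y,Y}$ and
$\htm{X_D,Y}$. The SE-models of $\tau(r)$ are the pairs $\htm{Y,Y}$ with $r\in G_Y$
and the pairs $\htm{X_D,Y}$ with $r\in D$. Then $Y\in\AS(Q\cup\tau(R))$ iff $Y$ is
attainable, $R\subseteq G_Y$, and $R$ is contained in no obstruction of $Y$. By
$\Gamma_1$, this holds iff $R$ accepts $Y$.
\end{proof}

\subsection{From $B$-SE-models to transversals}

For $\Rules(B)$ both conditions can be read off the $B$-SE-models. To exclude a
projected answer set through minimality, a context must leave a countermodel in each
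of its profiles. This observation underlies the counterexamples of \citet{ETW05} for
equivalence under projection. What matters here is the number of minimal ways to do
so.

\begin{defn}
$P$ is \emph{determined} (for $A$ and $B$) if any two $B$-relevant models of $P$ that
agree on $\oA$ also agree on $B$.
\end{defn}

Every program is determined when $B\subseteq\oA$.

\begin{thm}\label{thm:rules}
$P$ is modularly $A$-simplifiable for $\Rules(B)$ iff $P$ is determined and
\[
|\Tr(\Hy_Y)|<2^{|Y|}\quad\text{for all $Y\subseteq\oA$ with $\Hy_Y\neq\emptyset$.}
\]
Moreover, $Y$ is attainable iff $\Hy_Y\neq\emptyset$. If $P$ is determined, each
attainable $Y$ satisfies $\Gamma_1$ and has exactly $|\Tr(\Hy_Y)|$ obstructions.
\end{thm}
\begin{proof}
For $C\subseteq B$, let $R_C$ consist of the facts in $C$ and the constraints
$\bot\la b$ for $b\in B\setminus C$. By Lemma~\ref{lem:context}, every $B$-relevant
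$M$ is an answer set of $P\cup R_{M\cap B}$, and only $B$-relevant models can be
answer sets. This proves the claim on attainability. Suppose that $B$-relevant models
$M,M'$ both project to $Y$ but differ on $B$. Then $R_{M\cap B}$ and $R_{M'\cap B}$
accept $Y$, while their union has no model. So $\Gamma_1$ fails.

Now let $P$ be determined and $Y$ attainable, and let $C$ be the common value of
$M\cap B$ for the $B$-relevant $M$ that project to $Y$. Then $G_Y$ is the set of
rules over $B$ satisfied by $C$, because $R_C\cup\{r\}$ accepts $Y$ for each such
rule $r$. For $R\subseteq G_Y$ and a family $T$ of proper subsets of $C$, put
\[
S(R)=\{X\subsetneq C\mid X\models R^C\},\qquad
D(T)=\{r\in G_Y\mid T\subseteq S(\{r\})\}.
\]
Thus $R\subseteq D(T)$ iff $T\subseteq S(R)$. By Lemma~\ref{lem:context}, $R$ rejects
$Y$ iff $S(R)$ is a transversal of $\Hy_Y$, that is, iff $R\subseteq D(T)$ for some
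$T\in\Tr(\Hy_Y)$. This gives $\Gamma_1$. For $X\subsetneq C$, the rule
\begin{equation}\label{eq:rx}
r_X:\qquad C\setminus X\la X
\end{equation}
is in $G_Y$, and $X$ is the only subset of $C$ that violates it. So $r_X\in D(T)$ iff
$X\notin T$, and therefore $D(T)\subseteq D(T')$ iff $T'\subseteq T$. Hence the sets
$D(T)$ with $T\in\Tr(\Hy_Y)$ are pairwise incomparable, and they are exactly the
obstructions. Theorem~\ref{thm:general} completes the proof.
\end{proof}

If $\Hy_Y$ has a least edge, its minimal transversals are the singletons of that
edge. For $B=\oA$ there are fewer than $2^{|Y|}$ of them. This is how the instances
that admit strong persistence appear in Theorem~\ref{thm:rules}.

\begin{exmp}[Ex.~\ref{ex:main} ctd]
Add to the universe $j$ atoms that do not occur in $P_1$, and let $B=\oA$. Suppose
that $Y$ contains $a$, $b$ and $i$ of the new atoms. Then $\Hy_Y$ has two edges: the
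proper subsets of $Y$ that contain $a$, and those that contain $b$. They share
$2^i-1$ vertices, and each has $2^i$ others. So $|\Tr(\Hy_Y)|=2^i-1+4^i$, which is
below $2^{i+2}$ iff $i\leq1$. Every other attainable $Y$ has a single profile. Hence
$P_1$ is modularly $A$-simplifiable for $\Rules(\oA)$ iff $j\leq1$.
\end{exmp}

\begin{exmp}
Let $P_2=\{c\la a,b.\ \ a\la c.\ \ b\la c.\}$, $A=\{c\}$ and $B=\U=\{a,b,c\}$. There
is no simplification in the sense of \eqref{eq:ss}, since $\emptyset$ is an answer
set. But $P_2$ is determined, and each $\Hy_Y$ has a single edge, which consists of
the $2^{|Y|}-1$ proper subsets of $Y$. So the abbreviation $c$ can be removed
modularly from the program and from all contexts.
\end{exmp}

\subsection{Special cases}

When contexts do not mention the removed atoms, the criteria give several guarantees
that hold no matter how many atoms are removed.\footnote{Statements marked with
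$\star$ are proved in the appendix.}

\begin{cor}[$\star$]\label{cor:cases}
Let $B\subseteq\oA$.
\begin{enumerate}
\item[(a)] Every program is modularly $A$-simplifiable for $\Facts(B)$.
\item[(b)] If $|B|\leq2$, every program is modularly $A$-simplifiable for
$\Rules(B)$. This fails for $B=\oA$ with $|B|=3$ and $|A|=1$.
\item[(c)] If all attainable sets have at least $2^{|B|}-1$ atoms, then $P$ is
modularly $A$-simplifiable for $\Rules(B)$.
\end{enumerate}
\end{cor}

Item (a) is known, even with $\tau(r)=\{r\}$ \citep{GJKLW19}. We also note that the
proof of Theorem~\ref{thm:general} does not use that answer sets are mapped by
projection. It applies unchanged to any map $m:2^{\U}\to2^{\U'}$, with $Q$ and
$\tau(r)$ over $\U'$, if $R$ is said to accept $Y$ when $Y\in m(\AS(P\cup R))$. This
includes abstractions that merge atoms.

\section{The Cost of Auxiliary Atoms}

Condition $\Gamma_2$ says that $Y$ has enough subsets to represent its obstructions.
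One may hope that a few auxiliary atoms would remove this condition. Modular
translations between classes of programs commonly use such atoms, and are required to
preserve answer sets one-to-one \citep{J06}. We adopt this requirement. Without it,
$Q=P$ would count as a result of forgetting, with the atoms of $A$ declared
auxiliary.

\begin{defn}\label{def:trans}
Let $W\supseteq\oA$ be a finite set of atoms. A \emph{one-to-one translation} of
$(P,A,\Lg)$ with \emph{interface} $W$ consists of programs $Q$ and $\tau(r)$,
$r\in\Lg$, over arbitrary atoms, called its \emph{components}, such that
\begin{enumerate}
\item[(i)] each atom outside $W$ occurs in at most one component, and
\item[(ii)] for every $R\subseteq\Lg$, the map $N\mapsto N\cap\oA$ is a bijection
from $\AS(Q\cup\tau(R))$ to $\AS(P\cup R)_{|\oA}$.
\end{enumerate}
We write $w(P,A,\Lg)$ for the least size of an interface of such a translation
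($\infty$ if there is none).
\end{defn}

The atoms outside $W$ are \emph{local}. We do not count them, and each component may
have any number of them. They turn out to add nothing.

\begin{prop}[$\star$]\label{prop:local}
If there is a one-to-one translation with interface $W$, there is one whose
components are all over $W$. In particular, $w(P,A,\Lg)=|\oA|$ iff $P$ is modularly
$A$-simplifiable for $\Lg$.
\end{prop}

\subsection{Transversals bound the interface}

With shared auxiliary atoms, the proof of Theorem~\ref{thm:general} no longer
applies. The set $Y$ may now be represented by different answer sets in different
contexts, so a single countermodel need not determine an obstruction. We show that a
suitable countermodel still detects more than half of the rules that would lead to
acceptance. The argument is a tournament count, in the spirit of the protocol of
\citet{Y91} for unambiguous covers.

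\begin{lemma}\label{lem:half}
Let $(Q,\tau)$ be a one-to-one translation with all components over $W$. Let $R$
reject $Y$, and let $r_1,\dots,r_m\in\Lg$, $m\geq1$, be such that each
$R\cup\{r_i\}$ accepts $Y$. Then some SE-model of $Q\cup\tau(R)$ over $W$ fails to be
an SE-model of $\tau(r_j)$ for more than $m/2$ indices $j$.
\end{lemma}
\begin{proof}
Let $N_i$ be the answer set of $Q\cup\tau(R)\cup\tau(r_i)$ that projects to $Y$. Say
that $i$ \emph{beats} $j$ if $N_i=N_j$ or $N_i\not\models\tau(r_j)$. Every index
beats itself. Suppose that neither of $i,j$ beats the other. An answer set remains
one when rules that it satisfies are added. So $N_i$ and $N_j$ are distinct answer
sets of $Q\cup\tau(R\cup\{r_i,r_j\})$ with the same projection, contrary to
Definition~\ref{def:trans}(ii). Hence the relation contains at least $m(m+1)/2$
ordered pairs, and some $i$ beats more than $m/2$ indices.

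The set $N_i$ is a model of $Q\cup\tau(R)$. It is not an answer set, since $R$
rejects $Y$. So $Q\cup\tau(R)$ has an SE-model $\htm{X,N_i}$ with $X\subsetneq N_i$.
Let $i$ beat $j$. If $N_i\not\models\tau(r_j)$, this pair is not an SE-model of
$\tau(r_j)$. If $N_i=N_j$, it is not one either, because $N_j$ is an answer set of
$Q\cup\tau(R)\cup\tau(r_j)$.
\end{proof}

As a consequence, for determined programs the transversal count fixes the least
interface up to a factor $O(|B|)$.

\begin{thm}\label{thm:interface}
Let $P$ be determined and $B\neq\emptyset$. Let $t$ be the maximum of $1$ and the
numbers $|\Tr(\Hy_Y)|$ for attainable $Y$. Then
\[
\max\Bigl\{|\oA|,\ \frac{\log_3t}{|B|}\Bigr\}\ \leq\ w(P,A,\Rules(B))\ \leq\
|\oA|+\lceil\log_2(t+1)\rceil .
\]
\end{thm}
\begin{proof}
For the upper bound, take a set $Z$ of $\lceil\log_2(t+1)\rceil$ new atoms. By
Theorem~\ref{thm:rules}, each attainable $Y$ satisfies $\Gamma_1$ and has at most $t$
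obstructions. The set $Y\cup Z$ has at least $t$ proper subsets. So the construction
in Theorem~\ref{thm:general} can be carried out with $Y\cup Z$ in place of $Y$.

For the lower bound, Proposition~\ref{prop:local} lets us assume that all components
are over the interface $W$. Fix an attainable $Y$, and take $C$ and the rules $r_X$
from \eqref{eq:rx}. Let $T\in\Tr(\Hy_Y)$, so that $1\leq|T|<2^{|B|}$. The context
$R=\{r_X\mid X\subsetneq C,\ X\notin T\}$ has $S(R)=T$ and rejects $Y$. By minimality
of $T$, the context $R\cup\{r_X\}$ accepts $Y$ for every $X\in T$.

Say that an SE-interpretation \emph{marks} $X$ if it is not an SE-model of
$\tau(r_X)$. Apply Lemma~\ref{lem:half} repeatedly to $R$ and the rules $r_X$ for the
members $X\in T$ not yet marked. Each round marks more than half of them, and marks
nothing outside $T$. So $T$ is the set marked by some list of $|B|$
SE-interpretations over $W$, repetitions allowed. There are $3^{|W|}$
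SE-interpretations over $W$, and hence $|\Tr(\Hy_Y)|\leq3^{|W||B|}$.
\end{proof}

\subsection{A tight bound for forgetting}

In the worst case the gap can be closed up to a constant factor.

\begin{thm}\label{thm:worst}
Let $|A|=k\geq1$ and $|\oA|=n\geq4k+2$.
\begin{enumerate}
\item[(a)] Every program $P$ has $w(P,A,\Rules(\oA))\leq n(2^k+1)$.
\item[(b)] Some disjunction-free program $P$ of size $O(n)$ has
$w(P,A,\Lg)\geq n2^k/24$ for every $\Lg$ that contains the definite Horn rules over
$\oA$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Each $\Hy_Y$ has at most $2^k$ edges, each with fewer than $2^n$ vertices. Every
minimal transversal arises by choosing one vertex from each edge. So $t<2^{n2^k}$,
and Theorem~\ref{thm:interface} applies.

(b) Let $\ell=\lfloor(n-2k-1)/2\rfloor$. Then $\ell\geq(n-2)/4\geq n/6$. Write
$A=\{p_1,\dots,p_k\}$, and choose distinct atoms $g$, $u_i^0,u_i^1$ ($i\leq k$) and
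$x_j^0,x_j^1$ ($j\leq\ell$) in $\oA$. Let $P$ consist of the following rules, for all
$i\leq k$, $j\leq\ell$ and $a\in\oA$:
\[
p_i\la\naf\naf p_i.\qquad u_i^1\la p_i.\qquad u_i^0\la\naf p_i.\qquad
g\la x_j^0,x_j^1.\qquad a\la g.
\]
For each $c\in\{0,1\}^k$ and $j\leq\ell$ consider the \emph{pair} of context rules
\[
x_j^0\la u_1^{c_1},\dots,u_k^{c_k}.\qquad\qquad x_j^1\la u_1^{c_1},\dots,u_k^{c_k}.
\]
There are $K=2^k\ell$ pairs. If $R$ consists of such rules, then $P\cup R$ has one
answer set for each choice $c$ of values for the $p_i$. This answer set contains $g$,
and with it all of $\oA$, iff $R$ contains both rules of a pair with index $c$. So
$R$ accepts $Y=\oA$ iff it contains a complete pair.

Take a one-to-one translation with interface $W$. By Proposition~\ref{prop:local}, we
may assume that all components are over $W$. Let $R$ be one of the $2^K$ contexts
with exactly one rule from each pair. It rejects $Y$, and accepts $Y$ once any of the
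$K$ missing rules is added. Lemma~\ref{lem:half} gives an SE-interpretation
$\sigma_R$ that is an SE-model of $\tau(r)$ for all $r\in R$, but fails $\tau(r)$ for
more than $K/2$ missing rules $r$. In every pair where $\sigma_R$ fails the
translation of one rule, $R$ must contain the other. So at most $2^{K/2}$ of these
contexts have the same $\sigma_R$. Thus $3^{|W|}\geq2^{K/2}$, and
$|W|\geq K/4\geq n2^k/24$.
\end{proof}

The proof uses only $2K$ context rules. Up to a constant factor, the translation
therefore needs one shared atom for each of these rules. No complexity-theoretic
assumption is involved.

\section{Computational Complexity}

We now consider the problem of deciding, given $\U$, $P$, $A$ and $B$, whether $P$ is
modularly $A$-simplifiable for $\Rules(B)$, $\Facts(B)$ or $\Sep(B)$. We write PH for
the polynomial hierarchy, and use three known results.
\begin{itemize}
\item $\mathrm{PH}\subseteq\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm{P}^{\mathrm{PP}}$
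\citep{T91}. In particular, the number of strings of a given polynomial length that
satisfy a PH predicate can be compared with a threshold in $\mathrm{P}^{\mathrm{PP}}$.
\item \textsc{E-Majsat} is $\mathrm{NP}^{\mathrm{PP}}$-complete \citep{LGM98}: given
a formula $\psi(y,z)$, is there an assignment to $y$ under which at least half of the
assignments to $z$ satisfy $\psi$?\footnote{Any other threshold $\theta$, such as a
strict majority, reduces to this one. Add a variable $b$ to $z$ and use
$(b\wedge\psi)\vee(\neg b\wedge z\geq\theta)$, reading the old $z$ as a number.}
\item \textsc{Succinct 3Sat} is NEXP-complete \citep{PY86,P94}: given a circuit that
outputs each clause of a 3-CNF from its index in binary, is the 3-CNF satisfiable?
\end{itemize}

\subsection{Short names for minimal transversals}

To apply Theorem~\ref{thm:rules}, we have to count minimal transversals that may each
have exponentially many vertices. We give them short names, which can be decoded with
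a fixed number of quantifier alternations over vertices and edges.

Let $\Hy$ be a hypergraph on $\nu\geq1$ vertices. A \emph{block} is the empty set, a
singleton $\{v\}$, or a set $e\setminus\{v\}$ with $v\in e\in\Hy$. A \emph{$j$-set}
is a union of $j$ blocks. A set $O$ of vertices is \emph{independent} if it contains
no edge, or equivalently, if some minimal transversal is disjoint from it. Put
\[
F(O)=\{v\mid e\setminus O=\{v\}\text{ for some }e\in\Hy\},
\]
and call $O$ \emph{decisive} if $F(O)$ is a transversal. In that case $F(O)$ is a
minimal transversal disjoint from $O$, since each of its vertices is its only vertex
in some edge.

\begin{defn}
Fix integers $d\geq0$ and $s>8\ln\nu$. The \emph{majority} of a list of $s$ sets
consists of the vertices that lie in more than half of them.
\begin{itemize}
\item $\Hy$ is \emph{$d$-extendable} if every independent $3d$-set is contained in a
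decisive $4d$-set.
\item $\E_d$ is the family of all $F(O)$ where $O$ is a decisive $4d$-set.
\item $\Nm_d$ is the family of those minimal transversals that are the majority of a
list of $s$ members of $\E_d$, repetitions allowed.
\end{itemize}
\end{defn}

Blocks are the branching steps of known tests for hypergraph duality
\citep{BM09,G13,GM18}. These tests are given a list of transversals, and find a
missing one that need not be minimal. Here no list is available, and every minimal
transversal needs a name. For this we combine blocks with the halving method of
\citet{L88} and with a sampled majority vote, as used for sample compression by
\citet{MY16}.

\begin{thm}\label{thm:names}
$|\Tr(\Hy)|<2^d$ iff $\Hy$ is $d$-extendable and $|\Nm_d|<2^d$. In that case
$\Tr(\Hy)=\Nm_d$.
\end{thm}
\begin{proof}
Suppose that $|\Tr(\Hy)|<2^d$. Then $|\Nm_d|<2^d$, and it remains to show
extendability. Let $O$ be independent and not decisive. Among the edges disjoint from
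$F(O)$, choose $e$ with $|e\setminus O|$ least. The set $e\setminus O$ is non-empty,
as $O$ is independent. It is not a singleton, as its element would be in $F(O)$.

For $v\in e\setminus O$, the set $O_v=O\cup(e\setminus\{v\})$ is independent. Indeed,
an edge $e'\subseteq O_v$ would be disjoint from $F(O)$ and have
$|e'\setminus O|<|e\setminus O|$. Take distinct $v,v'\in e\setminus O$. No
transversal avoids both $O_v$ and $O_{v'}$, since their union contains $e$. So one of
the two is avoided by at most half of the minimal transversals that avoid $O$, and we
replace $O$ by it. The number of minimal transversals that avoid an independent set
lies between $1$ and $2^d-1$. Hence any independent $3d$-set becomes decisive after
adding at most $d$ blocks.

Conversely, let $\Hy$ be $d$-extendable and $|\Nm_d|<2^d$. As $\E_d\subseteq\Nm_d$,
we have $|\E_d|<2^d$. It suffices to show that every $T\in\Tr(\Hy)$ is in $\Nm_d$.
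For a set $Z$ of vertices, let $\E(Z)=\{E\in\E_d\mid E\cap Z=T\cap Z\}$.

We first show that $\E(Z)\neq\emptyset$ if $|Z|\leq3d$. By minimality of $T$, each
$v\in T$ has an edge $e_v$ with $e_v\cap T=\{v\}$. Let $O$ be the union of the blocks
$e_v\setminus\{v\}$ for $v\in Z\cap T$ and $\{v\}$ for $v\in Z\setminus T$. This
$3d$-set is disjoint from $T$, and so is independent. Extend it to a decisive
$4d$-set $O'$. Then $F(O')$ is a transversal that avoids $O$. It therefore contains
$Z\cap T$ and avoids $Z\setminus T$, so $F(O')\in\E(Z)$.

Now start with $Z=\emptyset$. As long as there is a vertex on which more than a
quarter of the members of $\E(Z)$ disagree with $T$, add such a vertex to $Z$. After
$3d$ steps we would have $|\E(Z)|<2^d(3/4)^{3d}\leq1$, contrary to the previous
paragraph. So the process stops, with $\E(Z)\neq\emptyset$.

Draw $s$ members of this final family independently and uniformly. On a given vertex,
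each disagrees with $T$ with probability at most $1/4$. By Hoeffding's inequality,
the probability that at least half of them do so is at most $\exp(-s/8)<1/\nu$. By
the union bound, some list has majority $T$.
\end{proof}

\subsection{Deciding modular simplifiability}

For the lower bounds we realize prescribed profiles by the saturation technique of
\citet{EG95}. For a tuple $x$ of Boolean variables, let
$\At(x)=\{v^0,v^1\mid v\text{ in }x\}$. We use the same letter for an assignment to
$x$, and let $[x]\subseteq\At(x)$ contain $v^b$ when $v$ has value $b$.

\begin{lemma}[$\star$]\label{lem:gadget}
From a Boolean circuit $\varphi(y,c,x)$ with $x$ non-empty, one can construct in
polynomial time a disjunctive program $P_\varphi$ over a universe
$\At(y)\cup\At(c)\cup\At(x)\cup Z$ with the following property. For $B=\At(x)$ and
for $B=\At(y)\cup\At(x)$, the $B$-relevant models are the sets
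$M_{y,c}=[y]\cup[c]\cup\At(x)\cup Z$, and
\[
V(M_{y,c})=\{([y]\cap B)\cup[x]\mid\varphi(y,c,x)=1\}.
\]
\end{lemma}

\begin{thm}\label{thm:pp}
Modular $A$-simplifiability is $\coNPPP$-complete for $\Rules(B)$, even if $B=\oA$.
It is also $\coNPPP$-complete for $\Facts(B)$.
\end{thm}
\begin{proof}
\emph{Membership for $\Rules(B)$.} Relevance of $M$ is in coNP, and $X\in V(M)$ is in
NP. So determinedness and attainability are in PH. By Theorems~\ref{thm:rules}
and~\ref{thm:names}, a determined program is not simplifiable iff there is an
attainable $Y$ such that, with $d=|Y|$, either $\Hy_Y$ is not $d$-extendable or
$|\Nm_d|\geq2^d$. As $\nu=2^{|B|}$, we can take $s=6|B|+1$.

Code a vertex by the subset of $B$ that it is, and an edge by a $B$-relevant model
that projects to $Y$. Then blocks, $4d$-sets and lists of $s$ such sets have codes of
polynomial length. Each of the following predicates is obtained from the preceding
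ones, and from relevance and $X\in V(M)$, by polynomial-time oracle computations and a
fixed number of quantifiers over codes:
\begin{enumerate}
\item[(1)] a string codes a $j$-set $O$, and a vertex belongs to $O$;
\item[(2)] a vertex belongs to $F(O)$, $O$ is independent, and $O$ is decisive;
\item[(3)] $\Hy_Y$ is $d$-extendable;
\item[(4)] a vertex belongs to the majority of $F(O_1),\dots,F(O_s)$;
\item[(5)] the $4d$-sets $O_1,\dots,O_s$ are decisive and this majority is a minimal
transversal;
\item[(6)] a code satisfies (5), and no lexicographically smaller code that satisfies
(5) has the same majority.
\end{enumerate}
So all of them are in PH. The number of codes satisfying (6) is $|\Nm_d|$. Hence,
once $Y$ is guessed, non-simplifiability can be verified in $\mathrm{P}^{\mathrm{PP}}$.

\emph{Membership for $\Facts(B)$.} Contexts now have polynomial size, and acceptance
is in $\Sigma^P_2$. So attainability, membership in $G_Y$, condition $\Gamma_1$ and
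being an obstruction are in PH. We guess $Y$, and test $\Gamma_1$ and $\Gamma_2$ in
$\mathrm{P}^{\mathrm{PP}}$.

\emph{Hardness.} Let $\psi(y,z)$ be an instance of \textsc{E-Majsat} with $|z|=\ell$,
and let $n_y$ be the number of $z$ that satisfy $\psi(y,z)$. The question is whether
$n_y\geq2^{\ell-1}$ for some $y$. Adding unused variables to $y$ or $z$ does not
change the answer.

For $\Rules(B)$, pad so that $|y|=2\ell-5$. Let $c$ and $c'$ have two variables each,
let $x=(c',z)$, and put
\[
\varphi(y,c,x)\ =\ (c'=c)\wedge(c\neq00\vee\psi(y,z)).
\]
Take $P_\varphi$ with $B=\oA=\At(y)\cup\At(x)$. The attainable sets are the
$Y=[y]\cup\At(x)$, of size $(2\ell-5)+2(\ell+2)=4\ell-1$. The hypergraph $\Hy_Y$ has
four pairwise disjoint edges, of sizes $n_y,2^\ell,2^\ell,2^\ell$. So
$|\Tr(\Hy_Y)|=n_y2^{3\ell}$, and this is at least $2^{|Y|}$ iff $n_y\geq2^{\ell-1}$.

For $\Facts(B)$, pad so that $|y|=\ell-1$. Let $c$ be empty, $x=z$ and
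$\varphi=\psi$, and take $P_\varphi$ with $\oA=\At(y)$ and $B=\At(z)$. The attainable
sets are the $Y=[y]$. By Lemma~\ref{lem:context}, a set of facts rejects $Y$ iff it is
contained in some $[z]$ with $\psi(y,z)$. So $G_Y=B$, condition $\Gamma_1$ holds, and
$Y$ has $n_y$ obstructions. Thus $\Gamma_2$ fails iff $n_y\geq2^{\ell-1}$.
\end{proof}

Criterion $\Omega$ uses a fixed number of quantifiers over interpretations, and can
thus be tested in PH. By Theorem~\ref{thm:pp} and Toda's theorem, no criterion of
this kind describes modular simplifiability unless PH collapses.

Restricting the contexts to separated rules raises the complexity. The countermodels
that a separated context leaves form a Cartesian product. So obstructions correspond
to minimal products that meet all profiles, and Theorem~\ref{thm:names} no longer
applies. Our reduction is a succinct variant of the idea by which \citet{GK99} show
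that dualizing monotone formulas of depth three is hard.

\begin{thm}[$\star$]\label{thm:nexp}
Modular $A$-simplifiability for $\Sep(B)$ is $\mathrm{coNEXP}$-complete.
\end{thm}

Table~\ref{tab:comp} collects the results. Its first row uses
Corollary~\ref{cor:cases}(a), and the fact that $\Sep(B)=\Rules(B)$ for
$B\subseteq\oA$.

\begin{table}[t]
\centering
\begin{tabular}{c|ccc}
 & $\Facts(B)$ & $\Rules(B)$ & $\Sep(B)$\\
\hline
\rule{0pt}{13pt}$B\subseteq\oA$ & always simplifiable & $\coNPPP$-complete &
$\coNPPP$-complete\\
arbitrary $B$ & $\coNPPP$-complete & $\coNPPP$-complete & coNEXP-complete\\
\hline
\end{tabular}
\caption{Complexity of deciding modular $A$-simplifiability.}
\label{tab:comp}
\end{table}

\section{Conclusion}

We characterized when atoms can be removed from a propositional program and from all
its future contexts, if each context rule may be rewritten freely. Some failures of
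strong persistence and strong simplification are due only to the prescribed
rewriting. Others persist under every rewriting, and overcoming them with a
one-to-one translation can take exponentially many shared atoms. We also determined
the complexity of the criterion for facts, arbitrary rules and separated rules.

Our constructions are semantic, and can produce programs of exponential size with
disjunction and double negation. It remains open when $Q$ and $\tau(r)$ can be chosen
small or normal. We also do not know whether the factor $|B|$ in
Theorem~\ref{thm:interface} can be replaced by a constant for all determined
programs.

\begin{thebibliography}{99}\small

\bibitem[Aguado et~al.(2019)]{ACFPPV19}
Aguado, F.; Cabalar, P.; Fandinno, J.; Pearce, D.; P\'erez, G.; and Vidal, C. 2019.
Forgetting auxiliary atoms in forks. \emph{Artificial Intelligence} 275.

\bibitem[Boros and Makino(2009)]{BM09}
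Boros, E.; and Makino, K. 2009. A fast and simple parallel algorithm for the monotone
duality problem. In \emph{Proc.\ ICALP}.

\bibitem[Cabalar and Ferraris(2007)]{CF07}
Cabalar, P.; and Ferraris, P. 2007. Propositional theories are strongly equivalent to
logic programs. \emph{Theory and Practice of Logic Programming} 7(6).

\bibitem[Eiter and Gottlob(1995)]{EG95}
Eiter, T.; and Gottlob, G. 1995. On the computational cost of disjunctive logic
programming: Propositional case. \emph{Annals of Mathematics and Artificial
Intelligence} 15.

\bibitem[Eiter et~al.(2005)]{ETW05}
Eiter, T.; Tompits, H.; and Woltran, S. 2005. On solution correspondences in
answer-set programming. In \emph{Proc.\ IJCAI}.

\bibitem[Giunchiglia and Walsh(1992)]{GW92}
Giunchiglia, F.; and Walsh, T. 1992. A theory of abstraction. \emph{Artificial
Intelligence} 57.

\bibitem[Gon\c{c}alves et~al.(2016)]{GKL16}
Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2016. You can't always forget what you
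want: On the limits of forgetting in answer set programming. In \emph{Proc.\ ECAI}.

\bibitem[Gon\c{c}alves et~al.(2017)]{GKLW17}
Gon\c{c}alves, R.; Knorr, M.; Leite, J.; and Woltran, S. 2017. When you must forget:
Beyond strong persistence when forgetting in answer set programming. \emph{Theory and
Practice of Logic Programming} 17(5--6).

\bibitem[Gon\c{c}alves et~al.(2019)]{GJKLW19}
Gon\c{c}alves, R.; Janhunen, T.; Knorr, M.; Leite, J.; and Woltran, S. 2019.
Forgetting in modular answer set programming. In \emph{Proc.\ AAAI}.

\bibitem[Gon\c{c}alves et~al.(2023)]{GKL23}
Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2023. Forgetting in answer set
programming -- a survey. \emph{Theory and Practice of Logic Programming} 23(1).

\bibitem[Gottlob(2013)]{G13}
Gottlob, G. 2013. Deciding monotone duality and identifying frequent itemsets in
quadratic logspace. In \emph{Proc.\ PODS}.

\bibitem[Gottlob and Malizia(2018)]{GM18}
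Gottlob, G.; and Malizia, E. 2018. Achieving new upper bounds for the hypergraph
duality problem through logic. \emph{SIAM Journal on Computing} 47(2).

\bibitem[Gurvich and Khachiyan(1999)]{GK99}
Gurvich, V.; and Khachiyan, L. 1999. On generating the irredundant conjunctive and
disjunctive normal forms of monotone Boolean functions. \emph{Discrete Applied
Mathematics} 96--97.

\bibitem[Janhunen(2006)]{J06}
Janhunen, T. 2006. Some (in)translatability results for normal logic programs and
propositional theories. \emph{Journal of Applied Non-Classical Logics} 16(1--2).

\bibitem[Knorr and Alferes(2014)]{KA14}
Knorr, M.; and Alferes, J.~J. 2014. Preserving strong equivalence while forgetting.
In \emph{Proc.\ JELIA}.

\bibitem[Lin and Reiter(1994)]{LR94}
Lin, F.; and Reiter, R. 1994. Forget it! In \emph{AAAI Fall Symposium on Relevance}.

\bibitem[Littlestone(1988)]{L88}
Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new
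linear-threshold algorithm. \emph{Machine Learning} 2.

\bibitem[Littman et~al.(1998)]{LGM98}
Littman, M.~L.; Goldsmith, J.; and Mundhenk, M. 1998. The computational complexity of
probabilistic planning. \emph{Journal of Artificial Intelligence Research} 9.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
Moran, S.; and Yehudayoff, A. 2016. Sample compression schemes for VC classes.
\emph{Journal of the ACM} 63(3).

\bibitem[Papadimitriou(1994)]{P94}
Papadimitriou, C.~H. 1994. \emph{Computational Complexity}. Addison-Wesley.

\bibitem[Papadimitriou and Yannakakis(1986)]{PY86}
Papadimitriou, C.~H.; and Yannakakis, M. 1986. A note on succinct representations of
graphs. \emph{Information and Control} 71(3).

\bibitem[Saribatur and Eiter(2018)]{SE18}
Saribatur, Z.~G.; and Eiter, T. 2018. Omission-based abstraction for answer set
programs. In \emph{Proc.\ KR}.

\bibitem[Saribatur et~al.(2024)]{SKGL24}
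Saribatur, Z.~G.; Knorr, M.; Gon\c{c}alves, R.; and Leite, J. 2024. On abstracting
over the irrelevant in answer set programming. In \emph{Proc.\ KR}.

\bibitem[Saribatur et~al.(2026)]{SLS26}
Saribatur, Z.~G.; Langer, J.; and Schmid, U. 2026. The dual role of abstracting over
the irrelevant in symbolic explanations: Cognitive effort vs.\ understanding.
arXiv:2602.03467.

\bibitem[Saribatur and Woltran(2023)]{SW23}
Saribatur, Z.~G.; and Woltran, S. 2023. Foundations for projecting away the
irrelevant in ASP programs. In \emph{Proc.\ KR}.

\bibitem[Saribatur and Woltran(2024)]{SW24}
Saribatur, Z.~G.; and Woltran, S. 2024. A unified view on forgetting and strong
equivalence notions in answer set programming. In \emph{Proc.\ AAAI}.
arXiv:2312.07993.

\bibitem[Toda(1991)]{T91}
Toda, S. 1991. PP is as hard as the polynomial-time hierarchy. \emph{SIAM Journal on
Computing} 20(5).

\bibitem[Woltran(2004)]{W04}
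Woltran, S. 2004. Characterizations for relativized notions of equivalence in answer
set programming. In \emph{Proc.\ JELIA}.

\bibitem[Yannakakis(1991)]{Y91}
Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear
programs. \emph{Journal of Computer and System Sciences} 43(3).

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Cor.~\ref{cor:cases}]
Let $Y$ be attainable and $C=Y\cap B$. Every $M$ that projects to $Y$ has
$M\cap B=C$.

(a) By Lemma~\ref{lem:context}, a set of facts accepts $Y$ iff it is a subset of $C$
and, for some edge of $\Hy_Y$, is contained in no member of that edge. So $C$ accepts
$Y$, $G_Y=C$, and $\Gamma_1$ holds. The obstructions are proper subsets of
$C\subseteq Y$, which gives $\Gamma_2$.

(b) The minimal transversals of $\Hy_Y$ form an antichain of non-empty subsets of a
set with $2^{|C|}-1$ elements. For $|C|=0,1,2$, such an antichain has at most $0,1,3$
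members, respectively. This is less than $2^{|C|}\leq2^{|Y|}$, so
Theorem~\ref{thm:rules} applies.

For the counterexample let $B=\oA=\{a,b,c\}$ and $A=\{p\}$. Split the seven proper
subsets of $B$ into families $V_1$ and $V_2$ of sizes three and four. By
Lemma~\ref{lem:real}, there is a program whose SE-models are $\htm{X,B}$ for
$X\in V_1\cup\{B\}$, and $\htm{X,B\cup\{p\}}$ for $X\in V_2\cup\{B\cup\{p\}\}$. Then
$\Hy_B=\{V_1,V_2\}$ has $12\geq2^3$ minimal transversals.

(c) As in (b), the minimal transversals are non-empty subsets of a set with at most
$2^{|B|}-1\leq|Y|$ elements. So there are fewer than $2^{|Y|}$ of them.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:local}]
In this proof, relevance and profiles are taken with respect to $W$. For
$N\subseteq W$, a \emph{witness} for a component $\Pi$ at $N$ is a $W$-relevant model
$M$ of $\Pi$ with $M\cap W=N$. It contains only atoms of $W$ and local atoms of
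$\Pi$.

\emph{Claim.} The answer sets $M$ of $Q\cup\tau(R)$ with $M\cap W=N$ are exactly the
unions obtained by choosing a witness at $N$ for $Q$ and for each $\tau(r)$, $r\in R$,
such that the chosen profiles have no common member.

To prove the claim, let $\Pi_0,\dots,\Pi_m$ be these components. Both kinds of sets
are models of all $\Pi_i$, and contain only atoms of $W$ and local atoms of the
$\Pi_i$. Let $M$ be any such model with $M\cap W=N$, and let $M_i$ be its restriction
to $W$ and the local atoms of $\Pi_i$. The components have no local atoms in common.
So the sets $X\subseteq M$ that satisfy all reducts correspond to the tuples
$(X_0,\dots,X_m)$ with $X_i\subseteq M_i$, $X_i\models\Pi_i^{M_i}$, and a common value
of $X_i\cap W$. The tuple $(M_0,\dots,M_m)$ is one of them. Another tuple with common
value $N$ exists iff some $M_i$ is not $W$-relevant. A tuple with common value
$X'\subsetneq N$ exists iff $X'$ is in every $V(M_i)$. The claim follows.

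Call $N$ \emph{used} if $N=M\cap W$ for some $R\subseteq\Lg$ and
$M\in\AS(Q\cup\tau(R))$. Fix a used $N$, and let $L_N$ be the set of $r\in\Lg$ such
that $\tau(r)$ has a witness at $N$. For any such $R$ and $M$, the claim gives
$R\subseteq L_N$. It also shows that adding arbitrary witnesses for the rules in
$L_N\setminus R$ extends $M$ to an answer set of $Q\cup\tau(L_N)$ whose $W$-part is
$N$. By Definition~\ref{def:trans}(ii) and $\oA\subseteq W$, there is only one such
answer set. Call its witnesses the \emph{designated} witnesses at $N$. We have shown
that, for every context, an answer set with $W$-part $N$ consists of designated
witnesses.

Using Lemma~\ref{lem:real}, replace each component by a program over $W$. Its
SE-models are the pairs $\htm{N,N}$ and $\htm{X,N}$ such that $N$ is used, the
component has a designated witness at $N$, and $X$ is in the profile of that witness.
Let $(Q',\tau')$ be the result. Then $N\in\AS(Q'\cup\tau'(R))$ iff $N$ is used,
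$R\subseteq L_N$, and the designated profiles of $Q$ and the $\tau(r)$, $r\in R$,
have no common member. By the claim and the previous paragraph, this holds iff
$N=M\cap W$ for some $M\in\AS(Q\cup\tau(R))$. So $(Q',\tau')$ inherits property (ii).
For $W=\oA$, property (ii) is equation~\eqref{eq:mod}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We may assume that every gate $g$ computes a binary function $f_g$ of two variables
or earlier gates, and that the output is a gate $o$. Let $Z$ consist of an atom $\sat$
and of atoms $g^0,g^1$ for all gates $g$. The program $P_\varphi$ has the rules
\[
\begin{array}{ll}
v^0\vee v^1\la & \text{for $v$ in $y$, $c$ or $x$},\\[2pt]
\bot\la v^0,v^1 & \text{for $v$ in $y$ or $c$},\\[2pt]
\sat\la v^0,v^1 & \text{for $v$ in $x$},\\[2pt]
g^{f_g(b_1,b_2)}\la h_1^{b_1},h_2^{b_2} & \text{for each gate $g$ with inputs
$h_1,h_2$, and $b_1,b_2\in\{0,1\}$},\\[2pt]
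a\la\sat & \text{for $a\in\At(x)\cup Z$},
\end{array}
\]
together with $\sat\la o^0$ and $\bot\la\naf\sat$. Its models are exactly the sets
$M_{y,c}$. The reduct for any of them consists of all rules except
$\bot\la\naf\sat$.

Let $X\subsetneq M_{y,c}$ satisfy the reduct. Then $X\supseteq[y]\cup[c]$. Also
$\sat\notin X$, since otherwise $X=M_{y,c}$. So $X\cap\At(x)=[x]$ for an assignment
$x$. By induction on the circuit, $X$ contains the atom for the correct value of each
gate under $(y,c,x)$. As $o^0\notin X$, we get $\varphi(y,c,x)=1$. Conversely, if
$\varphi(y,c,x)=1$, then $[y]\cup[c]\cup[x]$ together with the atoms for the correct
gate values is a proper subset of $M_{y,c}$ that satisfies the reduct. This gives the
stated profile. Since $[x]\neq\At(x)$, every $M_{y,c}$ is $B$-relevant.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:nexp}]
\emph{Membership.} There are at most $16^{|B|}$ rules over $B$, and whether a given
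context accepts $Y$ can be decided in exponential time. The contexts $R_C$ from the
proof of Theorem~\ref{thm:rules} are separated. So $Y$ is attainable iff some
$B$-relevant model projects to $Y$, and $G_Y$ consists of the rules in $\Sep(B)$ that
are satisfied by some such model. Both can be computed in exponential time.

To certify that $P$ is not simplifiable, guess an attainable $Y$ and one of the
following: contexts $R\subseteq R'\subseteq G_Y$ that violate $\Gamma_1$; or
$2^{|Y|}$ distinct subsets of $G_Y$ that reject $Y$, each of which accepts $Y$ once
any single further rule of $G_Y$ is added. If $\Gamma_1$ holds, the subsets with the
latter property are exactly the obstructions. By Theorem~\ref{thm:general}, a
certificate therefore exists iff $P$ is not simplifiable. It can be checked in
exponential time.

\emph{Hardness.} Let $\Phi$ be a succinctly given 3-CNF. By padding, we may assume
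that it has variables $z_1,\dots,z_N$ with $N=2^\ell$, and clauses $\Phi_c$ for
$c\in\{0,1\}^\ell$. Let $u$ and $v$ be tuples of $\ell+1$ and $2\ell+2$ variables,
whose assignments we read as numbers. Let $\varphi(c,u,v)$ hold iff one of the
following does:
\begin{enumerate}
\item[(1)] $1\leq u=v\leq N$;
\item[(2)] $u=0$ and $v>N$;
\item[(3)] $v=0$, $1\leq u\leq N$, and $z_u$ is a literal of $\Phi_c$;
\item[(4)] $u=0$, $1\leq v\leq N$, and $\neg z_v$ is a literal of $\Phi_c$.
\end{enumerate}
A circuit for $\varphi$ can be built in polynomial time. Apply
Lemma~\ref{lem:gadget} with $y$ empty and $x=(u,v)$. Put $\oA=\At(u)$ and
$B=\At(u)\cup\At(v)$. The only attainable set is $Y=\At(u)$, and $|Y|=2\ell+2$. The
set $G_Y$ consists of the rules over $\At(u)$ and the rules over $\At(v)$ that are
satisfied by $B$.

For $R\subseteq G_Y$, let $S_1(R)$ be the set of values $u$ such that $[u]$ satisfies
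the reduct, with respect to $B$, of the rules of $R$ over $\At(u)$. Define $S_2(R)$
in the same way for $v$. Call a pair $(S_1,S_2)$ of sets of values \emph{good} if,
for every $c$, some $(u,v)\in S_1\times S_2$ satisfies $\varphi(c,u,v)$. By
Lemmas~\ref{lem:context} and~\ref{lem:gadget}, $R$ rejects $Y$ iff
$(S_1(R),S_2(R))$ is good. In particular, $\Gamma_1$ holds.

Order pairs by componentwise inclusion. Let $D(S_1,S_2)$ be the set of $r\in G_Y$
with $S_i\subseteq S_i(\{r\})$ for $i=1,2$. Then $R$ rejects $Y$ iff
$R\subseteq D(S_1,S_2)$ for some minimal good pair. The rule
$\At(u)\setminus[u]\la[u]$ is in $D(S_1,S_2)$ iff $u\notin S_1$, and likewise for
$v$. So distinct minimal good pairs give incomparable sets $D(S_1,S_2)$. The number
of obstructions is therefore the number of minimal good pairs.

Cases (1) and (2) do not depend on $c$, and together they hold for exactly
$2^{2\ell+2}-1=2^{|Y|}-1$ points $(u,v)$. Each such point gives a minimal good pair
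$(\{u\},\{v\})$. Hence $\Gamma_2$ fails iff there is a good pair whose product
contains no point of type (1) or (2).

Given such a pair, make $z_j$ true iff $j\in S_1$. For each $c$, the product contains
a point of type (3) or (4). In case (3), the literal $z_u$ is true. In case (4), we
have $v\in S_2$, and so $v\notin S_1$ because there is no point of type (1). Then the
literal $\neg z_v$ is true. So $\Phi$ is satisfiable. Conversely, a satisfying
assignment gives the good pair
\[
S_1=\{0\}\cup\{j\mid z_j\text{ is true}\},\qquad
S_2=\{0\}\cup\{j\mid z_j\text{ is false}\},
\]
whose product has no point of type (1) or (2). By Theorem~\ref{thm:general},
$P_\varphi$ is modularly $A$-simplifiable for $\Sep(B)$ iff $\Phi$ is unsatisfiable.
\end{proof}

\end{document}
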